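# Exact Dynamic Programming under Finite Concatenation of Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic control problems in the framework of Bouchard and Touzi, where controls can be conditioned and concatenated finitely many times but carry no measurable structure. We show that the hypotheses of their weak dynamic programming principle imply that the value function is Borel and satisfies the classical principle. Their lower semicontinuity assumption may moreover bear on the control, with only Borel dependence on the initial data. For scalar diffusions with Lipschitz coefficients in a Brownian filtration, we remove this assumption altogether: the classical principle holds at all stopping times, for every Borel terminal reward that is bounded from below and has linear growth. This fails in dimension two. When jumps are allowed, a bounded Borel reward satisfies the principle for all Lipschitz models and all such classes of controls if and only if it is lower semicontinuous.

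**Key words.** Stochastic control, dynamic programming, Borel rewards, coupling.

**AMS subject classifications.** 49L20, 93E20, 49L25, 60J60.

## 1. Introduction

Let $X^\nu_{t,x}$ be a controlled process in $\mathbb R^d$ started from $x$ at time $t$, and consider the Mayer problem
$$V(t,x):=\sup_{\nu\in\mathcal U_t}J(t,x;\nu),\qquad J(t,x;\nu):=\mathbb E\big[f(X^\nu_{t,x}(T))\big].$$
The dynamic programming principle (DPP) asserts that, for any family of stopping times $(\theta^\nu)$,
$$V(t,x)=\sup_{\nu\in\mathcal U_t}\mathbb E\big[V(\theta^\nu,X^\nu_{t,x}(\theta^\nu))\big].\tag{1.1}$$
To prove it, one must show that the right-hand side makes sense, and then build one admissible control out of nearly optimal controls attached to uncountably many initial conditions.

For regular data this is done by approximation; see Krylov [11], Fleming and Soner [9], and, with jumps, Bondi and Priola [2]. For measurable data one uses measurable selection; see Bertsekas and Shreve [1], Nutz and van Handel [13], El Karoui and Tan [8], and Žitković [16]. That method works in any dimension, but it requires the admissible controls to have an analytic graph and to be stable under the pasting of a whole measurable family. The class of finitely valued controls, for instance, is not stable in this sense. Dumitrescu, Quenez and Sulem [6] prove a weak DPP for Borel rewards, with all predictable controls valued in a compact set being admissible.

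Bouchard and Touzi [4] ask only that controls can be conditioned and that *two* controls can be concatenated. Assuming that $V$ is locally bounded and that each $J(\cdot;\nu)$ is lower semicontinuous, their Theorem 3.5 gives
$$\sup_\nu\mathbb E\big[\varphi(\theta^\nu,X^\nu_{t,x}(\theta^\nu))\big]\le V(t,x)\le\sup_\nu\mathbb E\big[V^*(\theta^\nu,X^\nu_{t,x}(\theta^\nu))\big]\tag{1.2}$$
for every upper semicontinuous $\varphi\le V$, where $V^*$ is the upper semicontinuous envelope of $V$. Bouchard and Nutz [3] extend this to constrained problems. In concrete models where $V$ itself is lower semicontinuous, the method also leads to (1.1); see Rokhlin [15]. In the abstract framework, $V$ need not be lower semicontinuous [4, Remark 3.7].

We keep the structural assumptions of [4], and improve both the conclusion and the regularity hypothesis.

1. Under the hypotheses of [4, Theorem 3.5], $V$ is Borel and (1.1) holds. Local boundedness is not needed. Semicontinuity in $(t,x)$ can be replaced by measurability in $(t,x)$ and semicontinuity in the control (Theorem 3.2).

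2. If the state is scalar, continuous and pathwise unique, no regularity of the reward is needed. The function $V(t,\cdot)$ is Borel, and (1.1) holds for countably valued stopping times (Theorem 4.1). For Lipschitz diffusions in a Brownian filtration, (1.1) holds for *all* stopping times and every Borel $f$ that is bounded from below and has linear growth (Theorem 5.1(b)).

3. None of the three restrictions, to dimension one, to continuous paths, and to a Brownian filtration, can simply be dropped from the last statement (Section 5.3). For Lipschitz jump-diffusions, lower semicontinuity of a bounded Borel $f$ is necessary and sufficient for (1.1), or for (1.2), to hold in all models.

The first result refines the covering argument of [4]. The second is the main one, and covering cannot give it, since a control that is good at $x$ may be useless at every other point. Instead, we surround the state by two nearly optimal trajectories taken from a countable family, and follow whichever it meets first. Coupling scalar paths at their meeting time is a classical device; see Lindvall [12] and Hobson [10]. To our knowledge it has not been used in place of measurable selection.

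Section 2 sets up the problem. Section 3 treats general state processes and Section 4 scalar ones. Section 5 deals with jump-diffusions and contains the counterexamples.

## 2. The control problem

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a finite-dimensional càdlàg process $L$ with independent increments and $L_0=0$. Let $\mathbb F^t=(\mathcal F^t_s)_{s\le T}$, where $\mathcal F^t_s$ is generated by the null sets and by $L_r-L_t$, $t\le r\le s\vee t$. The filtration $\mathbb F:=\mathbb F^0$ satisfies the usual conditions, and we take $\mathcal F=\mathcal F_T$. We write $\mathcal T^t_{[a,b]}$ for the set of $\mathbb F^t$-stopping times valued in $[a,b]$.

The $\sigma$-field $\mathcal F^s_T$ is independent of $\mathcal F_s$. Since $\mathcal F$ is countably generated up to null sets, $\mathbb L^1$ is separable. So is the space $\mathbb L^0$ of random variables with values in a given separable metric space, under convergence in probability.

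Let $\mathbf S:=[0,T]\times\mathbb R^d$, and let $\mathcal U_o$ be a set of progressively measurable $\mathbb R^\ell$-valued processes. To each $(t,x)\in\mathbf S$ and $\nu\in\mathcal U_o$ is attached a càdlàg adapted process $X^\nu_{t,x}$ on $[t,T]$. Given a Borel function $f:\mathbb R^d\to\mathbb R$, let $\mathcal U$ be the set of $\nu\in\mathcal U_o$ such that $f(X^\nu_{t,x}(T))\in\mathbb L^1$ for all $(t,x)$. We assume that $\mathcal U\ne\emptyset$.

Let $\mathcal U_t$ be the set of $\mathbb F^t$-progressively measurable elements of $\mathcal U$, so that
$$\mathcal U_s\subset\mathcal U_t\quad\text{for }t\le s.$$
The functions $J$ and $V$ are defined as in the introduction, and $V$ may take the value $+\infty$. Its semicontinuous envelopes are $V_*\le V\le V^*$. Finally, set
$$\nu\otimes_\theta\nu':=\nu\mathbf 1_{[0,\theta]}+\nu'\mathbf 1_{(\theta,T]}.$$

## 3. Dynamic programming for general state processes

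The following conditions are those of [4].

**Assumption A.** For all $(t,x)\in\mathbf S$, $\nu,\nu'\in\mathcal U_t$ and $\theta\in\mathcal T^t_{[t,T]}$:

**A1** $X^\nu_{t,x}$ is $\mathbb F^t$-progressively measurable.

**A2** If $A\in\mathcal F^t_\theta$, $\nu=\nu'$ on $[t,\theta]$, and $\nu\mathbf 1_A=\nu'\mathbf 1_A$ on $(\theta,T]$, then $X^\nu_{t,x}=X^{\nu'}_{t,x}$ on $A$.

**A3** $\nu\otimes_\theta\nu'\in\mathcal U_t$.

**A4-a** For a.e. $\omega$, there is $\nu_\omega\in\mathcal U_{\theta(\omega)}$ with
$$\mathbb E[f(X^\nu_{t,x}(T))\mid\mathcal F_\theta](\omega)\le J(\theta(\omega),X^\nu_{t,x}(\theta)(\omega);\nu_\omega).$$

**A4-b** If $\theta\le s\le T$ for a constant $s$, and $\alpha\in\mathcal U_s$, then
$$\mathbb E[f(X^{\nu\otimes_\theta\alpha}_{t,x}(T))\mid\mathcal F_\theta]=J(\theta,X^\nu_{t,x}(\theta);\alpha)\quad\text{a.s.}$$

Taking $t=0$ and $\theta=T$ in A4-a shows that $\mathcal U_T\neq\emptyset$.

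**Definition 3.1.** Let $\nu\in\mathcal U_t$ and $\theta\in\mathcal T^t_{[t,T]}$. The *exact DPP holds at* $(t,x,\nu,\theta)$ if $V(\theta,X^\nu_{t,x}(\theta))$ is a random variable with integrable negative part and
$$J(t,x;\nu)\le\mathbb E\big[V(\theta,X^\nu_{t,x}(\theta))\big]\le V(t,x).$$
The *exact DPP holds* if this is true for all such quadruples.

The exact DPP implies (1.1) for every family $(\theta^\nu)\subset\mathcal T^t_{[t,T]}$, and hence (1.2).

**Assumption S.** Each $J(\cdot;\nu)$, $\nu\in\mathcal U$, is Borel, and there is a separable pseudo-metric $\rho$ on $\mathcal U$ with the following property. For every $(t,x)\in\mathbf S$ and every real $c<V(t,x)$, some $\nu\in\mathcal U_t$ satisfies at least one of:

**S1** $J(t',x';\nu)>c$ for all $(t',x')$ in a neighbourhood of $(t,x)$ with $t'\le t$;

**S2** $J(t,x;\nu')>c$ for all $\nu'\in\mathcal U_t$ in a $\rho$-neighbourhood of $\nu$.

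**Theorem 3.2.** *Let Assumptions A and S hold. Then there is a sequence $(s_n,\alpha_n)$, with $\alpha_n\in\mathcal U_{s_n}$, such that*
$$V(t,x)=\sup\{J(t,x;\alpha_n):s_n\ge t\}\quad\text{for all }(t,x)\in\mathbf S.\tag{3.1}$$
*The function $V$ is Borel, and the exact DPP holds.*

**Remark 3.3.** If each $J(\cdot;\nu)$ is lower semicontinuous, then Assumption S holds through S1, with $\rho\equiv0$. Thus Theorem 3.2 contains [4, Theorem 3.5].

We need two lemmas. The first is a variant of the classical fact, going back to W. H. Young, that all but countably many points of the graph of a real function are limits of that graph from both sides.

**Lemma 3.4.** *Let $\mathcal E$ be a separable pseudo-metric space, and let $p:\mathcal E\to\mathbb R$ be any function. There is a countable $D\subset\mathcal E$ such that each $e\in\mathcal E$ is a limit of elements of $D\cap\{p\ge p(e)\}$, and also a limit of elements of $D\cap\{p\le p(e)\}$.*

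*Proof.* For each nonempty member $O$ of a countable base, choose sequences in $O$ along which $p$ tends to $\sup_Op$ and to $\inf_Op$. Include a maximizer and a minimizer whenever they exist. Let $D$ consist of all the chosen points. If $e\in O$, then $D\cap O$ contains a point where $p\ge p(e)$ and a point where $p\le p(e)$. ∎

The second is the usual lattice argument; see El Karoui [7]. Given $(t,x,\nu,\theta)$, put $\mathcal U_t(\nu,\theta):=\{\nu'\in\mathcal U_t:\nu'=\nu\text{ on }[0,\theta]\}$ and
$$R(\nu'):=\mathbb E[f(X^{\nu'}_{t,x}(T))\mid\mathcal F_\theta],\qquad \mathcal V(\nu,\theta):=\operatorname*{ess\,sup}_{\nu'\in\mathcal U_t(\nu,\theta)}R(\nu'),\qquad Z:=(\theta,X^\nu_{t,x}(\theta)).$$

**Lemma 3.5.** *Let Assumption A hold.*

*(i) If $\nu^1,\dots,\nu^n\in\mathcal U_t(\nu,\theta)$ and $(A_i)_{i\le n}\subset\mathcal F^t_\theta$ is a partition of $\Omega$, then $\nu':=\sum_i\mathbf 1_{A_i}\nu^i$ belongs to $\mathcal U_t(\nu,\theta)$, and $X^{\nu'}_{t,x}=X^{\nu^i}_{t,x}$ on $A_i$.*

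*(ii) There are $\nu^n\in\mathcal U_t(\nu,\theta)$ with $R(\nu^n)\uparrow\mathcal V(\nu,\theta)$ a.s.*

*(iii) If $V(Z)$ is a random variable and $V(Z)\le\mathcal V(\nu,\theta)$ a.s., then the exact DPP holds at $(t,x,\nu,\theta)$.*

*Proof.* (i) For $n=2$ we have $\nu'=\nu^1\otimes_\tau\nu^2$, with $\tau:=T\mathbf 1_{A_1}+\theta\mathbf 1_{A_2}$. Apply A3 and A2, and then argue by induction.

(ii) By A1 and independence, the càdlàg martingale $\mathbb E[f(X^{\nu'}_{t,x}(T))\mid\mathcal F_s]$, $s\ge t$, is $\mathbb F^t$-adapted. Hence $R(\nu')$ is $\mathcal F^t_\theta$-measurable. Applying (i) with $A_1=\{R(\nu^1)\ge R(\nu^2)\}$ shows that the family of the $R(\nu')$ is directed upwards.

(iii) By A4-a, $R(\nu)\le V(Z)$. By (ii) and monotone convergence, $\mathbb E[\mathcal V(\nu,\theta)]\le V(t,x)$. ∎

*Proof of Theorem 3.2.* **1.** Apply Lemma 3.4 to the set of pairs $(s,\alpha)$ with $\alpha\in\mathcal U_s$, using the pseudo-metric $\rho(\alpha,\alpha')$ and $p=s$.

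Next, for $c\in\mathbb Q$ and $k\ge1$, let $\mathcal E_{c,k}$ be the set of triples $(s,y,\alpha)$, $\alpha\in\mathcal U_s$, such that
$$J(t',x';\alpha)>c\quad\text{for all }(t',x')\in\mathbf S\text{ with }s-1/k<t'\le s,\ |x'-y|<1/k.$$
Apply Lemma 3.4 to each $\mathcal E_{c,k}$, using the pseudo-metric $|s-s'|+|y-y'|$ and $p=s$. Let $(s_n,\alpha_n)$ enumerate the pairs $(s,\alpha)$ occurring in all the resulting countable sets.

Fix $(t,x)$ and a rational $c<V(t,x)$, and take $\nu$ as in Assumption S. Under S2, some $\alpha_n$ with $s_n\ge t$ lies in the given neighbourhood of $\nu$. Since $\alpha_n\in\mathcal U_t$, we get $J(t,x;\alpha_n)>c$. Under S1, we have $(t,x,\nu)\in\mathcal E_{c,k}$ for some $k$. One of the selected triples $(s,y,\alpha)\in\mathcal E_{c,k}$ then satisfies $t\le s<t+1/k$ and $|y-x|<1/k$, so that $J(t,x;\alpha)>c$. This proves (3.1), and therefore $V$ is Borel.

**2.** Fix $(t,x,\nu,\theta)$ and $n$ with $s_n\ge t$. By Lemma 3.5(i) at $\theta\wedge s_n$, the control equal to $\nu\otimes_{\theta\wedge s_n}\alpha_n$ on $\{\theta\le s_n\}$ and to $\nu$ elsewhere is in $\mathcal U_t$. It agrees with $\nu$ on $[0,\theta]$. On $\{\theta\le s_n\}$, conditioning on $\mathcal F_\theta$ is the same as conditioning on $\mathcal F_{\theta\wedge s_n}$. Hence A4-b gives
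$$\mathcal V(\nu,\theta)\ge J(Z;\alpha_n)\quad\text{on }\{\theta\le s_n\}.$$
By (3.1), $\mathcal V(\nu,\theta)\ge V(Z)$, and Lemma 3.5(iii) applies. ∎

## 4. Dynamic programming for scalar state processes

We now replace Assumption S by conditions that do not involve the reward.

**Assumption B.** We have $d=1$, and for all $(t,x)\in\mathbf S$ and $\nu\in\mathcal U_t$:

**B1** (Continuity) $X^\nu_{t,x}$ has continuous paths, and $X^\nu_{t,x}(t)=x$.

**B2** (Non-anticipation) If $\tau\in\mathcal T^t_{[t,T]}$ and $\nu'\in\mathcal U_t(\nu,\tau)$, then $X^{\nu'}_{t,x}=X^\nu_{t,x}$ on $[t,\tau]$.

**B3** (Pathwise uniqueness) If $s\ge t$, $y\in\mathbb R$, $\alpha\in\mathcal U_s$ and $\tau\in\mathcal T^t_{[s,T]}$, then $X^{\nu\otimes_\tau\alpha}_{t,x}=X^\alpha_{s,y}$ on $[\tau,T]$, a.s. on $\{X^\nu_{t,x}(\tau)=X^\alpha_{s,y}(\tau)\}$.

No continuity or measurability in $(t,x,\nu)$ is assumed.

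**Theorem 4.1.** *Let Assumptions A and B hold.*

*(i) $V(s,\cdot)$ is Borel for each $s\in[0,T]$.*

*(ii) For every $(t,x,\nu,\theta)$ and $s\in[t,T]$, we have $V(Z)\le\mathcal V(\nu,\theta)$ a.s. on $\{\theta=s\}$. In particular, the exact DPP holds at $(t,x,\nu,\theta)$ whenever $\theta$ takes countably many values.*

*(iii) For arbitrary $\theta\in\mathcal T^t_{[t,T]}$, we have $J(t,x;\nu)\le\mathbb E[V^*(Z)]$, and $\mathbb E[V_*(Z)]\le V(t,x)$ whenever the latter expectation is defined.*

Fix $\bar\nu\in\mathcal U_T$ and write $\bar X_{s,y}:=X^{\bar\nu}_{s,y}$. A *guide* is a triple $e=(s,y,\alpha)$ with $\alpha\in\mathcal U_s$. Its *origin* is $(s,y)$, and its *trajectory* is $Y^e:=X^\alpha_{s,y}$.

We first show that the flow of $\bar\nu$ is automatically measurable.

**Lemma 4.2.** *Under Assumptions A and B, for each $s$ there is a $\mathcal B(\mathbb R)\otimes\mathcal F^s_T$-measurable map $\Phi_s:\mathbb R\times\Omega\to C[s,T]$ such that, for all $t\le s$, $x\in\mathbb R$ and $\nu\in\mathcal U_t$,*
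$$X^{\nu\otimes_s\bar\nu}_{t,x}=\Phi_s(X^\nu_{t,x}(s))\quad\text{on }[s,T],\text{ a.s.}$$
*In particular, $\Phi_s(y)=\bar X_{s,y}$ a.s. for each $y$.*

*Proof.* Put $X':=X^{\nu\otimes_s\bar\nu}_{t,x}$ and $\xi:=X'(s)=X^\nu_{t,x}(s)$. By B3, the processes $X'$ and $\bar X_{s,y}$ coincide after their first meeting time. By continuity, they keep their initial order on $[s,T]$. In particular, this applies to $\bar X_{s,y'}$ and $\bar X_{s,y}$.

Apply Lemma 3.4 to $\mathbb R$, with $p(y)=y$ and the pseudo-metric induced by $y\mapsto\bar X_{s,y}\in\mathbb L^0(C[s,T])$. With the resulting set $D$, define
$$\Phi^-(y):=\sup_{q\in D,\,q\le y}\bar X_{s,q},\qquad\Phi^+(y):=\inf_{q\in D,\,q\ge y}\bar X_{s,q}.$$
For each $y$, the order property and the choice of $D$ give $\Phi^-(y)=\Phi^+(y)=\bar X_{s,y}$ a.s. Since $\xi$ is independent of $\mathcal F^s_T$, Fubini's theorem gives $\Phi^-(\xi)(r)=\Phi^+(\xi)(r)$ a.s. for each $r$. Moreover, $\Phi^-(\xi)\le X'\le\Phi^+(\xi)$.

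It remains to define $\Phi_s(y,\omega)$ as the continuous function that agrees with $\Phi^-(y,\omega)$ on a fixed countable dense subset of $[s,T]$, and as $0$ on the measurable set where no such function exists. ∎

The next lemma says that one can follow the first guide that the state meets.

**Lemma 4.3.** *Let Assumptions A and B hold, and fix $(t,x,\nu,\theta)$. Let $e_i=(s_i,y_i,\alpha_i)$, $i\le n$, be guides with $s_i\ge t$. Let $\tau_i\ge s_i\vee\theta$ be $\mathbb F^t$-stopping times valued in $[t,T]\cup\{\infty\}$, called activation times, and set*
$$\zeta_i:=\inf\{r\in[\tau_i,T]:X^\nu_{t,x}(r)=Y^{e_i}(r)\},\qquad\inf\emptyset:=\infty.$$
*Then some $\nu'\in\mathcal U_t(\nu,\theta)$ has the following property. If all $\zeta_i$ are infinite, then $X^{\nu'}_{t,x}(T)=X^\nu_{t,x}(T)$. Otherwise $X^{\nu'}_{t,x}(T)=Y^{e_i}(T)$, where $i$ is the first index minimizing $\zeta_i$.*

*Proof.* By continuity, the $\zeta_i$ are $\mathbb F^t$-stopping times. Put $\zeta:=T\wedge\min_i\zeta_i\ge\theta$, and let $A_i\in\mathcal F^t_\zeta$ be the event that $i$ is the first index with $\zeta_i=\zeta$. The control $\nu^i:=\nu\otimes_{\zeta\vee s_i}\alpha_i$ belongs to $\mathcal U_t(\nu,\zeta)$. By B3, its terminal state is $Y^{e_i}(T)$ on $A_i$. By Lemma 3.5(i), we may take $\nu'=\nu^i$ on $A_i$ and $\nu'=\nu$ elsewhere. ∎

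*Proof of Theorem 4.1.* **1.** Fix $s$. Apply Lemma 3.4 to the guides $e=(s,y,\alpha)$ starting at time $s$, with $p(e)=y$ and the pseudo-metric induced by
$$e\mapsto\big(Y^e(T),f(Y^e(T))\big)\in\mathbb L^0\times\mathbb L^1.$$
Enumerate the selected guides as $e_i=(s,y_i,\alpha_i)$, and write $Y^i:=Y^{e_i}$. For $w\in C[s,T]$, define
$$\Pi_{ij}(w):=\begin{cases}f(w(T))&\text{if $w$ meets neither $Y^i$ nor $Y^j$,}\\ f(Y^i(T))&\text{if $w$ meets $Y^i$ and does not meet $Y^j$ earlier,}\\ f(Y^j(T))&\text{otherwise.}\end{cases}$$
The function $F_{ij}(y):=\mathbb E[\Pi_{ij}(\Phi_s(y))]$ is Borel. By Lemma 4.3, $F_{ij}(y)$ is the reward of a control in $\mathcal U_s$ from $(s,y)$, so $F_{ij}(y)\le V(s,y)$. We claim that
$$V(s,y)=\sup_{i,j}F_{ij}(y)\quad\text{for every }y\in\mathbb R.\tag{4.1}$$

Let $e=(s,y,\alpha)$ be a guide. Choose $e_{i_n}\to e$ and $e_{j_n}\to e$ with $y_{i_n}\le y\le y_{j_n}$. After passing to a subsequence, both terminal values converge a.s. to $Y^e(T)$. Let $A_n$ be the event that $\bar X_{s,y}$ meets neither trajectory. On $A_n$,
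$$Y^{i_n}(T)<\bar X_{s,y}(T)<Y^{j_n}(T).$$
Hence $\bar X_{s,y}(T)=Y^e(T)$ a.s. on $\limsup_nA_n$. By dominated convergence,
$$\Delta_n:=\mathbf 1_{A_n}\big|f(\bar X_{s,y}(T))-f(Y^e(T))\big|\to0\quad\text{in }\mathbb L^1.$$
Now
$$\big|\Pi_{i_nj_n}(\bar X_{s,y})-f(Y^e(T))\big|\le\Delta_n+\big|f(Y^{i_n}(T))-f(Y^e(T))\big|+\big|f(Y^{j_n}(T))-f(Y^e(T))\big|.$$
Thus $F_{i_nj_n}(y)\to J(s,y;\alpha)$. This proves (4.1) and (i).

**2.** Fix $(t,x,\nu,\theta)$ and $s\ge t$, and put $\xi:=X^\nu_{t,x}(s)$. Apply Lemma 4.3 to $\nu\otimes_s\bar\nu$, activating $e_i$ and $e_j$ at time $s$. In view of Lemma 4.2, this yields $\nu'\in\mathcal U_t(\nu,s)$ with
$$f(X^{\nu'}_{t,x}(T))=\Pi_{ij}(\Phi_s(\xi)).$$
By independence, the conditional expectation of this variable given $\mathcal F_s$ is $F_{ij}(\xi)$. The control equal to $\nu'$ on $\{\theta=s\}$ and to $\nu$ elsewhere belongs to $\mathcal U_t(\nu,\theta)$. Hence $\mathcal V(\nu,\theta)\ge F_{ij}(\xi)$ on $\{\theta=s\}$. Assertion (ii) follows from (4.1) and Lemma 3.5(iii).

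**3.** The first inequality in (iii) follows from A4-a. For the second, we argue as in [3, Remark 2.5]. Take finitely valued stopping times $\theta_n\downarrow\theta$, and put $Z_n:=(\theta_n,X^\nu_{t,x}(\theta_n))$. By A4-a, $V(Z_n)$ dominates $\mathbb E[f(X^\nu_{t,x}(T))\mid\mathcal F_{\theta_n}]$, which converges a.s. and in $\mathbb L^1$. Fatou's lemma and (ii) give $\mathbb E[\liminf_nV(Z_n)]\le V(t,x)$. Finally, $\liminf_nV(Z_n)\ge V_*(Z)$. ∎

## 5. Application to controlled jump-diffusions

### 5.1. Formulation and main statement

We work on the canonical space of a Brownian motion $W$, of any dimension, and an independent Poisson random measure $N$ with intensity $dt\,\lambda(da)$. Here $\lambda$ is a finite measure on a Borel subset $E$ of a Euclidean space. When $\lambda=0$, $\mathbb F$ is the Brownian filtration.

Let $U\subset\mathbb R^\ell$ be closed, and let $\mathbb H^2$ be the set of predictable $U$-valued processes in $\mathbb L^2(dt\otimes d\mathbb P)$, with the $\mathbb L^2$ pseudo-metric. The state solves
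$$dX(r)=\mu(r,X(r),\nu_r)\,dr+\sigma(r,X(r),\nu_r)\,dW_r+\int_E\beta(r,X(r-),\nu_r,a)\,N(da,dr).\tag{5.1}$$
The coefficients are Borel. They are Lipschitz and of linear growth in $(x,u)$, uniformly in the other variables. The class $\mathcal U_o$ is a nonempty subset of $\mathbb H^2$, and $f$ is Borel with linear growth, so that $\mathcal U=\mathcal U_o$.

We extend each solution by its initial value before its initial time. By the standard estimates, $(z,\nu)\mapsto X^\nu_z$ is continuous on $\mathbf S\times\mathbb H^2$ for the norm $\mathbb E[\sup_r|X(r)|^2]^{1/2}$. In particular, each $J(\cdot;\nu)$ is Borel.

If $\alpha\in\mathcal U_s$, $\theta\le s$ is a stopping time and $\xi\in\mathbb L^2(\mathcal F_\theta)$, then
$$\operatorname{Law}(X^\alpha_{\theta,\xi}\mid\mathcal F_\theta)=\operatorname{Law}(X^\alpha_z)\big|_{z=(\theta,\xi)}.\tag{5.2}$$
Indeed, for finitely valued $(\theta,\xi)$ this follows from independence. In general, approximate $(\theta,\xi)$ by finitely valued functions $(\theta_n,\xi_n)$ of it, with $\theta\le\theta_n\le s$, and use the same estimates.

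Thus A1, A2 and A4-b always hold, while A3 and A4-a are conditions on $\mathcal U_o$. Assumption B holds when $d=1$ and the jump term is absent.

**Theorem 5.1.** *In the above setting, let $\mathcal U_o$ satisfy A3 and A4-a. The exact DPP holds in each of the following cases.*

*(a) The state splits into blocks $x=(x^1,x^2)$, the coefficients of the first block depend on neither $x^2$ nor $u$, and $f(x^1,\cdot)$ is lower semicontinuous for each $x^1$. The first block may be absent.*

*(b) $d=1$, $\lambda=0$, and $f$ is bounded from below.*

*Proof of (a).* Let $\nu^n\to\nu$ in $\mathbb H^2$. Then $X^{\nu^n}_z(T)\to X^\nu_z(T)$ in $\mathbb L^2$, and the first block does not depend on $n$. By uniform integrability and Fatou's lemma, $\liminf_nJ(z;\nu^n)\ge J(z;\nu)$. Hence Assumption S holds through S2, and Theorem 3.2 applies. ∎

### 5.2. Scalar diffusions at arbitrary stopping times

In this subsection, $d=1$ and $\lambda=0$. If $\theta$ has a diffuse law, then almost surely no guide of a given countable family starts at time $\theta$. We must therefore surround the state by guides starting slightly later or slightly earlier. We shall see that whenever a later guide cannot be found on one side of the state, an earlier guide lies on that side.

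Earlier guides are not independent of $\mathcal F_\theta$. The next lemma deals with this.

**Lemma 5.2.** *Let $(s_i)$ be a countable family of times, and let $B_i\in\mathcal F^{s_i}_T$ satisfy $\mathbb P(B_i)\le\varepsilon$. Let $\theta\le T$ be a stopping time. Almost surely on the event that $\theta$ is a limit of times $s_i<\theta$, we have*
$$\inf\{\mathbb P(B_i\mid\mathcal F_\theta):\theta-h<s_i<\theta\}\le\varepsilon\quad\text{for every }h>0.$$

*Proof.* In a Brownian filtration, stopping times are predictable and martingales are continuous [14, Chapter V, §3]. Hence there are stopping times $\theta_n\uparrow\theta$, with $\theta_n<\theta$ on $\{\theta>0\}$, and $\mathcal F_\theta=\bigvee_n\mathcal F_{\theta_n}$.

Fix rationals $h>0$ and $\varepsilon'>\varepsilon$. Let $H\in\mathcal F_\theta$ be the part of the event in the statement on which the infimum exceeds $\varepsilon'$. Given $\delta>0$, choose $n$ and $A\in\mathcal F_{\theta_n}$ with
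$$\mathbb P(A\triangle H)<\delta,\qquad\mathbb P(\theta-\theta_n\ge h)<\delta.$$
Then choose a finite index set $I$ with
$$\mathbb P\big(H\cap\{s_i\notin[\theta_n,\theta)\text{ for all }i\in I\}\big)<\delta.$$

Order $I$ by nondecreasing $s_i$. Let $A_i$ be the part of $A$ on which $i$ is the first index in $I$ with $s_i\ge\theta_n$. Then $A_i\in\mathcal F_{\theta_n}\cap\mathcal F_{s_i}$, so $A_i$ is independent of $B_i$. Therefore
$$\varepsilon(\mathbb P(H)+\delta)\ge\sum_{i\in I}\mathbb P(A_i\cap B_i)=\sum_{i\in I}\mathbb E\big[\mathbf 1_{A_i}\mathbb P(B_i\mid\mathcal F_\theta)\big]\ge\varepsilon'(\mathbb P(H)-3\delta).$$
Letting $\delta\downarrow0$ gives $\mathbb P(H)=0$. ∎

*Proof of Theorem 5.1(b).* Adding a constant, we may assume that $f\ge0$. Fix $(t,x,\nu,\theta)$, and write $X:=X^\nu_{t,x}$ and $\mathcal V:=\mathcal V(\nu,\theta)$. By A4-a, B2 and Lemma 3.5(ii), we have $\mathcal V\le V(Z)$ outside a null set. We shall find a single null set outside which
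$$\mathcal V(\omega)\ge J(Z(\omega);\alpha)\quad\text{for all }\alpha\in\mathcal U_{\theta(\omega)}.\tag{5.3}$$
Then $V(Z)=\mathcal V$ a.s., so $V(Z)$ is a random variable, and Lemma 3.5(iii) concludes the proof. By Theorem 4.1(ii), we may disregard any fixed countable set of values of $\theta$. In particular, we disregard the value $T$.

**1. Guides that initially follow $\bar X$.** Let $e=(s,y,\alpha)$ be a guide with $t\le s<T$, and put
$$\kappa_e:=\inf\{u>s:Y^e(u)\ne\bar X_{s,y}(u)\}.$$
By Blumenthal's zero–one law, either $\kappa_e>s$ a.s. or $\kappa_e=s$ a.s. We treat the first case here.

For $r\in(s,T)$, the quantity $G_r(s,y):=\mathbb E[V(r,\bar X_{s,y}(r))]$ is well defined by Theorem 4.1(i). Let $A_r:=\{Y^e(r)=\bar X_{s,y}(r)\}$. Since $V\ge0$, A4-a gives
$$\mathbb E[\mathbf 1_{A_r}f(Y^e(T))]\le G_r(s,y).$$
As $r\downarrow s$ we have $\mathbb P(A_r)\to1$. Hence $J(s,y;\alpha)\le\sup_{r\in\mathbb Q\cap(s,T)}G_r(s,y)$.

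On the other hand, let $\hat\nu:=\nu\otimes_\theta\bar\nu$ and $r\in\mathbb Q\cap(t,T)$. Theorem 4.1(ii) gives
$$V(r,X^{\hat\nu}_{t,x}(r))\le\mathcal V(\hat\nu,\theta\vee r)\quad\text{on }\{\theta\le r\}.$$
Since $\mathcal U_t(\hat\nu,\theta\vee r)\subset\mathcal U_t(\nu,\theta)$, Lemma 3.5(ii) gives $\mathbb E[\mathcal V(\hat\nu,\theta\vee r)\mid\mathcal F_\theta]\le\mathcal V$. By (5.2), it follows that $G_r(Z)\le\mathcal V$ a.s. on $\{\theta<r\}$. This proves (5.3) simultaneously for all guides of the first kind.

Let $\mathcal E$ be the set of the remaining guides, namely those with $t\le s<T$ and $\kappa_e=s$ a.s. In Steps 2–5, we fix an integer $M\ge1$ and a rational $\varepsilon\in(0,1)$, and put $g:=f\wedge M$.

**2. Cells of similar guides.** Write $\|w\|_r:=\sup_{[r,T]}|w|$. For each rational $r\in(0,T)$, fix a countable set $\mathcal D_r$ that is dense, for convergence in probability, among the $\mathcal F^r_T$-measurable variables valued in $C[0,T]^2\times[0,M]$.

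A *label* consists of rationals $\delta>0$ and $r\in(0,T)$, a member $Q\subset[0,r)\times\mathbb R$ of a fixed countable base of $\mathbf S$, and a triple $(\Gamma,\bar\Gamma,\gamma)\in\mathcal D_r$, such that
$$\mathbb P(\|\Gamma-\bar\Gamma\|_r\le2\delta)<\varepsilon,\qquad\mathbb P(\|\bar X_z-\bar\Gamma\|_r>\delta)<\varepsilon\quad\text{for all }z\in Q.\tag{5.4}$$
Its *cell* is the set of $e\in\mathcal E$ with origin in $Q$ and $\mathbb P(B_e)<\varepsilon$, where
$$B_e:=\{\|Y^e-\Gamma\|_r>\delta\}\cup\{|g(Y^e(T))-\gamma|>\varepsilon\}.$$
If $e$ belongs to the cell and starts at time $s$, then $B_e\in\mathcal F^s_T$, because $s<r$.

There are countably many cells, and they cover $\mathcal E$. Indeed, let $e=(s,y,\alpha)\in\mathcal E$. Since $\|Y^e-\bar X_{s,y}\|_s>0$ a.s., there is a rational $\delta>0$ such that
$$\mathbb P(\|Y^e-\bar X_{s,y}\|_r\le4\delta)<\varepsilon/4$$
for all $r>s$ close to $s$. Since $\mathcal F^s_T=\bigvee_{r>s}\mathcal F^r_T$, we can choose such a rational $r$ and $(\Gamma,\bar\Gamma,\gamma)\in\mathcal D_r$ so that
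$$\|Y^e-\Gamma\|_r\le\delta/2,\qquad\|\bar X_{s,y}-\bar\Gamma\|_r\le\delta/2,\qquad|g(Y^e(T))-\gamma|\le\varepsilon$$
outside an event of probability less than $\varepsilon/4$. By continuity of $z\mapsto\bar X_z$, (5.4) holds for a small enough $Q\ni(s,y)$.

**3. Subcells.** Fix a cell $K$, and let $K_0\subset Q$ be the set of its origins. Choose a countable $D\subset K$ whose origins are dense in $K_0$. For $e=(s,y,\alpha)\in K$ and a sign $\eta\in\{-1,1\}$, put
$$\kappa^\eta_e:=\inf\{s'>s:\ \eta(y'-Y^e(s'))>0\text{ for some $y'$ with }(s',y')\in K_0\}.$$
By continuity of $Y^e$, the infimum is unchanged if only origins of guides in $D$ are used. Thus $\kappa^\eta_e$ is $\mathcal F^s_T$-measurable. Moreover, $\{\kappa^\eta_e=s\}$ belongs to $\bigcap_{u>s}\mathcal F^s_u$, and so has probability $0$ or $1$.

Let $\Sigma(e)$ be the set of signs $\eta$ for which $\kappa^\eta_e=s$ a.s. Choose an integer $k(e)\ge1$ such that the event
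$$B'_e:=B_e\cup\{\kappa^\eta_e\le s+1/k(e)\text{ for some }\eta\notin\Sigma(e)\}\in\mathcal F^s_T$$
has probability less than $2\varepsilon$.

Split $K$ into countably many *subcells* $K'$, on each of which $(\Sigma,k)$ is constant. In each subcell, choose a countable $D'\subset K'$ whose starting times are dense among those of $K'$. Note that $\kappa^\eta_e$ is still defined by means of the whole cell $K$.

**4. Countably many plans.** Let $\mathcal A$ be the countable set given by Lemma 3.4 for the pairs $(s,\alpha)$ with $s\ge t$ and $\alpha\in\mathcal U_s$, using the $\mathbb H^2$ pseudo-metric and $p=s$. For a given subcell, a *plan* $\pi$ consists of:

- a rational $q\in(t,r)$;
- a pair $(s_1,\alpha_1)\in\mathcal A$;
- a guide $e_0\in D'$, with starting time $s_0$;
- a finite set $D_0\subset D$ of guides starting before $q$, ordered by nondecreasing starting time.

Let $H_\pi\in\mathcal F^t_\theta$ be the event on which
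$$s_0<\theta<s_0+1/k,\qquad\theta\le s_1,\qquad\theta<q,\qquad Z\in\overline{K_0},$$
and all guides of $D_0$ start strictly after $\theta$.

Let $O_\pi\subset C[0,T]$ be the open set of paths $w$ such that $(q,w(q))\in Q$ and, for each $\eta\in\Sigma$, the origin $(s',y')$ of some guide in $D_0$ satisfies $\eta(y'-w(s'))>0$. Put $p_\pi(z):=\mathbb P(X^{\alpha_1}_z\notin O_\pi)$. We claim that
$$\mathcal V\ge\mathbb E[\gamma]-\varepsilon-M\big(4\varepsilon+p_\pi(Z)+\mathbb P(B'_{e_0}\mid\mathcal F_\theta)\big)\quad\text{a.s. on }H_\pi.\tag{5.5}$$

Let $\nu^0:=(\nu\otimes_\theta\alpha_1)\otimes_{\theta\vee q}\bar\nu$ and $X^0:=X^{\nu^0}_{t,x}$. On $H_\pi$, activate $e_0$ at time $\theta$. For each $\eta\in\Sigma$, also activate, at its starting time, the first guide $e^\eta\in D_0$ whose origin satisfies $\eta(y'-X^0(s'))>0$, if there is one. Activate nothing outside $H_\pi$. These activation times are $\mathbb F^t$-stopping times. Let $\nu'\in\mathcal U_t(\nu,\theta)$ be obtained from $\nu^0$ by Lemma 4.3.

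We list five exceptional events, with bounds on their probabilities given $\mathcal F_\theta$ that are valid on $H_\pi$.

- *$X^0\notin O_\pi$.* This involves only times in $(\theta,q]$. By (5.2), applied at $\theta\wedge s_1$, its probability is $p_\pi(Z)$.

- *$B'_{e_0}$ occurs.* Its probability is $\mathbb P(B'_{e_0}\mid\mathcal F_\theta)$.

- *For some $\eta\in\Sigma$, $e^\eta$ exists and $B_{e^\eta}$ occurs.* The probability is at most $2\varepsilon$. Indeed, if $A\in\mathcal F_\theta$ and $e'\in D_0$ starts at $s'$, then $A\cap H_\pi\cap\{e^\eta=e'\}\in\mathcal F_{s'}$ is independent of $B_{e'}$.

- *$(q,X^0(q))\in Q$ and $\|X^0-\bar\Gamma\|_r>\delta$.* On $H_\pi$, we have $X^0=\Phi_q(X^0(q))$ on $[q,T]$. The pair $(\Phi_q,\bar\Gamma)$ is independent of $\mathcal F_q$, so the probability is at most $\varepsilon$ by (5.4).

- *$\|\Gamma-\bar\Gamma\|_r\le2\delta$.* This event is independent of $\mathcal F_r$, so the probability is at most $\varepsilon$.

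Let $B$ be the union of these events, and work on $H_\pi\setminus B$. We first show that, for each sign $\eta$, some activated guide $e$ satisfies
$$\eta(Y^e-X^0)\ge0\quad\text{at its activation time.}\tag{5.6}$$
If $\eta\in\Sigma$, take $e^\eta$. If $\eta\notin\Sigma$, then $\kappa^\eta_{e_0}>s_0+1/k$. Hence $\eta(y'-Y^{e_0}(s'))\le0$ for all $(s',y')\in K_0$ with $s_0<s'<s_0+1/k$. By continuity, the same holds for the points of $\overline{K_0}$ in this time interval. One such point is $Z=(\theta,X^0(\theta))$, so $e_0$ satisfies (5.6).

Next, there are $u\in[r,T]$ and a sign $\eta$ with $\eta(\bar\Gamma(u)-\Gamma(u))>2\delta$. For the corresponding guide $e$ in (5.6), we have $\|Y^e-\Gamma\|_r\le\delta$. Since also $\|X^0-\bar\Gamma\|_r\le\delta$, we obtain
$$\eta(Y^e(u)-X^0(u))<0.$$
As $e$ was activated before $r$, the process $X^0$ meets $Y^e$ at or after the activation time.

Thus $X^{\nu'}_{t,x}(T)$ is the terminal value of an activated guide. Every activated guide $e$ satisfies $g(Y^e(T))\ge\gamma-\varepsilon$ outside $B$. Since $f\ge g\ge0$ and $\gamma\le M$, we conclude that
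$$f(X^{\nu'}_{t,x}(T))\ge\gamma-\varepsilon-M\mathbf 1_B\quad\text{on }H_\pi.$$
The variable $\gamma$ is independent of $\mathcal F_r$, and $\theta<r$ on $H_\pi$. Conditioning on $\mathcal F_\theta$ gives (5.5).

**5. Choice of a plan.** A subset of $\mathbb R$ has only countably many points that are isolated from the left. We may therefore disregard the values of $\theta$ that are isolated from the left among the starting times of some subcell. We also discard the null sets of (5.5), for all plans, and those of Lemma 5.2, applied to each family $(B'_e)_{e\in D'}$.

Fix a remaining $\omega$, and put $(s,y):=Z(\omega)$. Let $e=(s,y,\alpha)\in\mathcal E$, and choose a cell and a subcell containing $e$. Then $s$ is a limit from the left of starting times of $D'$. By Lemma 5.2, there is $e_0\in D'$ with
$$s-1/k<s_0<s,\qquad\mathbb P(B'_{e_0}\mid\mathcal F_\theta)(\omega)<3\varepsilon.$$

Choose a rational $q\in(s,r)$ with $\mathbb P((q,Y^e(q))\notin Q)<\varepsilon/2$. Since $\kappa^\eta_e=s$ a.s. for $\eta\in\Sigma$, there is a finite set $D_0\subset D$ of guides starting in $(s,q)$ such that $\mathbb P(Y^e\notin O_\pi)<\varepsilon$. The set $O_\pi$ is open and depends on the plan only through $q$ and $D_0$. By continuity in the control, there is $(s_1,\alpha_1)\in\mathcal A$ with $s_1\ge s$ and $p_\pi(s,y)<\varepsilon$.

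For this plan we have $\omega\in H_\pi$, and (5.5) gives
$$\mathcal V(\omega)\ge\mathbb E[\gamma]-\varepsilon-8M\varepsilon\ge\mathbb E[(f\wedge M)(Y^e(T))]-(2+9M)\varepsilon.$$
There are only countably many pairs $(M,\varepsilon)$, so the exceptional sets can be discarded for all of them at once. Letting $\varepsilon\downarrow0$ and then $M\uparrow\infty$ proves (5.3). ∎

### 5.3. Sharpness of the assumptions

Let $\mathbb H_{\rm fin}\subset\mathbb H^2$ be the class of processes with finite range. It clearly satisfies A3. In the models below it also satisfies A4-a, with equality. Indeed, $\nu_\omega$ is obtained by freezing the noise up to $\theta(\omega)$, which does not enlarge the range. See the proof of [4, Proposition 5.4], and [5, Theorem 2.2] for the Brownian case. The models with jumps are solved path by path, and for them the identity is the strong Markov property of $N$.

**Theorem 5.3.** *Let $d\ge1$, and let $f:\mathbb R^d\to\mathbb R$ be bounded and Borel. The following are equivalent.*

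*(i) $f$ is lower semicontinuous.*

*(ii) The exact DPP holds for every model (5.1) and every $\mathcal U_o$ satisfying A3 and A4-a.*

*(iii) The weak principle (1.2) holds for all these models and classes.*

*Proof.* Theorem 5.1(a) gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails. After a translation, there are $c>0$ and points $y_n$, $n\ge1$, with $|y_n|\le3^{-n}$ and $f(y_n)\le f(0)-c$. Put $y_\infty:=0$.

**1.** Let $U=E=C$ be the middle-thirds Cantor set, and let $\lambda$ be an atomless probability on $C$. For $a,u\in C$, let $n(a,u)$ be the first place at which their ternary expansions with digits $0,2$ differ, with $n(a,a):=\infty$. Put $h(a,u):=y_{n(a,u)}$.

If $n(a,u)\ne n(a',u)$, the smaller of the two equals $n(a,a')$. Hence
$$|h(a,u)-h(a',u)|\le2\cdot3^{-n(a,a')}\le2|a-a'|.$$
By symmetry, $h$ is Lipschitz on $C\times C$.

Fix a unit vector $v$, and put $j(a):=(2+a)v$ and $x_0:=5v$. Define $\beta_1(j(a),u):=h(a,u)-j(a)$, and $\beta_1(x,u):=0$ if $|x|\le1$ or $x=x_0$. This function is Lipschitz, so it extends to a bounded Lipschitz function on $\mathbb R^d\times U$. Take $\mu=\sigma=0$, $\mathcal U_o=\mathbb H_{\rm fin}$ and
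$$\beta(x,u,a):=(1-|x-x_0|)^+(j(a)-x_0)+\beta_1(x,u).$$

**2.** Start from $(0,x_0)$. At the first jump time $T_1$, with mark $a_1$, the state moves to $j(a_1)$. At the second jump time $T_2$, it moves to $h(a_1,\nu_{T_2})$, where it stays. From $(s,j(a))$ the constant control $a$ is optimal, so
$$V(s,j(a))=e^{-(T-s)}f(j(a))+(1-e^{-(T-s)})f(0).$$
On the other hand, a control with finite range satisfies $\nu_{T_2}\ne a_1$ a.s. on $\{T_2\le T\}$. For $\theta:=T_1\wedge T$, the variable $Z$ does not depend on the control, and we obtain
$$V(0,x_0)\le\mathbb E[V(Z)]-c\,\mathbb P(T_2\le T).$$

By Lusin's theorem, the restriction of $V$ to some compact set carrying almost all the law of $Z$ is continuous. Let $\varphi:=V$ on this set, and $\varphi:=-\|f\|_\infty$ elsewhere. Then $\varphi$ is an upper semicontinuous minorant of $V$. If the omitted mass is small enough, then $\mathbb E[\varphi(Z)]>V(0,x_0)$. Thus (iii) fails. ∎

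**Example 5.4** (Dimension two, without jumps). Let $T=3$, $U=\mathbb R$, $\lambda=0$ and $\mathcal U_o=\mathbb H_{\rm fin}$. Let $\chi_1$ be smooth, positive on $[0,1)$ and zero on $[1,3]$. Let $\chi_2\ge0$ be smooth and supported in $[2,3]$, with integral $1$. Consider
$$dX^1(r)=\chi_1(r)\,dW_r,\qquad dX^2(r)=\chi_2(r)\sin^2(\nu_r-X^1(r))\,dr,\qquad f(x)=\mathbf 1_{\mathbb Z}(x^2).$$
From a time $t\in[1,2]$, constant controls produce every increment of $X^2$ in $[0,1]$. Hence $V(t,\cdot)=1$. From a time $t<1$, the variable $X^1(1)$ has a density, so a control with finite range produces an increment in $(0,1)$ a.s. Hence $V(t,x)=0$ if $t<1$ and $x^2\in\mathbb Z$.

In particular, $V(0,0)=0$ while $V_*(3/2,\cdot)=1$. Even the weak inequality of Theorem 4.1(iii) fails, at a deterministic time.

**Example 5.5** (A continuous scalar state in a filtration with jumps). Let $N$ have rate one, and take $U=\{0,1\}$, $dX(r)=-\nu_r\,dr$ and $f=\mathbf 1_{[0,\infty)}$. Let $\mathcal U_o$ consist of the predictable controls such that, a.s., every jump time of $N$ before $T$ is immediately followed by an interval on which $\nu=1$.

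This class satisfies A3. It satisfies A4-a as well: use the frozen control, set equal to $1$ on $[0,\theta(\omega)]$. Thus Assumptions A and B hold.

From $(s,0)$, any jump in $(s,T)$ forces a zero reward. If $\tau_s$ is the first jump time after $s$, the control $\nu^s:=\mathbf 1_{[0,s]}+\mathbf 1_{(\tau_s,T]}$ is therefore optimal, and $V(s,0)=e^{-(T-s)}$. For $\theta:=\tau_0\wedge T$,
$$\mathbb E\big[V(\theta,X^{\nu^0}_{0,0}(\theta))\big]=\mathbb E\big[e^{-(T-\theta)}\big]>e^{-T}=V(0,0).$$
So Assumptions A and B alone do not give the exact DPP at all stopping times, and the condition $\lambda=0$ in Theorem 5.1(b) cannot be replaced by $\beta=0$.

### 5.4. The dynamic programming equation

In [4], lower semicontinuity serves to prove the supersolution half of the dynamic programming equation. For scalar diffusions it is no longer needed. Put
$$\mathcal L^u\varphi:=\partial_t\varphi+\mu(\cdot,u)\,\partial_x\varphi+\tfrac12|\sigma(\cdot,u)|^2\partial_{xx}\varphi.$$

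**Corollary 5.6.** *In the setting of Theorem 5.1(b), suppose that $\mu$ and $\sigma$ are continuous, that $\mathcal U_o$ contains the constant controls, and that $V$ is locally bounded. Then $V_*$ is a viscosity supersolution of $-\sup_{u\in U}\mathcal L^uv=0$ on $[0,T)\times\mathbb R$.*

*Proof.* Let $\varphi$ be smooth, with $\varphi(z_0)=V_*(z_0)$ and $\varphi\le V_*$ on a compact neighbourhood $\mathcal N\subset[0,T)\times\mathbb R$ of $z_0$. Choose $z_n=(t_n,x_n)\to z_0$ with $\varepsilon_n:=|V(z_n)-\varphi(z_n)|\to0$, and put $h_n:=\sqrt{\varepsilon_n}+1/n$.

Fix $u\in U$. Let $\theta_n$ be the minimum of $t_n+h_n$ and the exit time of $(r,X^u_{z_n}(r))$ from the interior of $\mathcal N$. The exact DPP and Itô's formula give
$$\mathbb E\int_{t_n}^{\theta_n}\mathcal L^u\varphi(r,X^u_{z_n}(r))\,dr\le\varepsilon_n.$$
Since $\mathbb P(\theta_n<t_n+h_n)\to0$, dividing by $h_n$ and letting $n\to\infty$ yields $\mathcal L^u\varphi(z_0)\le0$. ∎

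**Remark 5.7.** This conclusion also fails in dimension two. In Example 5.4, the function $\varphi(t,x)=t-1$ touches $V_*$ from below at $(1,0)$, while $\partial_t\varphi=1$ and all its spatial derivatives vanish.
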